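# THE COMPLEXITY OF ROUTING IN DEEP LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study whether the outcome of routing can be predicted in positive scalar linear networks on directed acyclic graphs. Under balance and equal path depth, routing is known to converge as capacity grows without bound, and its stable states are chains. We show that predicting the surviving chain is PSPACE-hard for worst-case rational initial capacities. On explicit graphs of depth $n+2$ and width $O(n)$, gradient flow with a common learning rate passes near at least $2^n$ unstable fixed points and then converges to one of two stable chains. These initializations lie in a special invariant subspace. If edges may have unequal learning rates, arbitrarily close to one, exponentially many route changes and the same hardness occur at bounded width, throughout a ball of normalized positive initializations whose radius is independent of $n$.

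## 1 INTRODUCTION

When several routes can perform a task, training chooses among them. For parallel or shared pathways, this choice is often explained as a race decided by initial strength and reuse (Shi et al., 2022; Saxe et al., 2022). We ask whether any efficient rule can name the winner on a general graph.

Anonymous (2027) gives reasons to expect such a rule. In balanced positive scalar networks of equal depth, routing is a gradient flow. Every trajectory converges, every stable state is a globally norm-minimizing chain, and every other fixed point has an expanding direction. That work also shows one recruited route enabling the recruitment of another. It does not determine which chain is reached or how many recruitments precede it.

We show that this theory cannot be extended to a polynomial-time prediction rule unless $\mathrm P=\mathrm{PSPACE}$, and that the number of stages has no polynomial bound. Both statements hold under all the assumptions above, with a single scalar training example.

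The proof has three steps. Nearly equal fixed gains on the edges can make routing follow a local search over routes. A graph of bounded width makes this search execute a space-bounded computation. Finally, the gains are realized by wiring alone.

## 2 DAG NETWORKS AND MAIN RESULTS

A *layered graph* has vertex layers $V_0,\dots,V_m$, with one source in $V_0$ and one sink in $V_m$. Edges join consecutive layers, there are no parallel edges, and each edge lies on a *route* from source to sink. Its depth is $m$ and its width is $\max_j|V_j|$. Write $\chi_P$ for the edge indicator of a route $P$.

Positive weights define the output $f(w)=\sum_P\prod_{e\in P}w_e$. We train a smooth loss $\ell(f)$ with $\ell'<0$, such as the logistic loss on one example. After a change of time, gradient flow is $\dot w=\nabla f$. Each partial derivative is positive and nondecreasing along this flow, so $\|w\|\to\infty$.

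**Routing states.** The capacities $r_e=w_e^2$ are *balanced* if inflow equals outflow at each hidden vertex. Let $Q$ be the capacity leaving the source and $s=r/Q$ the routing state. We measure distance between routing states by $\|\sqrt s-\sqrt{s'}\|_2$. We use the classification of Anonymous (2027, Theorem 1): a routing fixed point is Lyapunov stable exactly when its support is complete between consecutive layers and each edge's capacity is the product of the flows through its endpoints. Such states satisfy $f(\sqrt s)=1$ and become chains when twin vertices are merged.

**The simulated computation.** Fix an alphabet $\Lambda$ of size $N\ge2$, containing letters $\#$ and $\mathrm{acc}$, and a rule $g:\Lambda^3\to\Lambda$. Place a word of length $n\ge2$ between two fixed letters $\#$ and update all its cells by $g$, simultaneously, $N^n-1$ times. Call the word *accepted* if its last letter is then $\mathrm{acc}$.

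We choose $g$ so that acceptance is PSPACE-complete. To do so, take a deterministic linear-space machine for padded quantified Boolean formulas (Stockmeyer and Meyer, 1973), store its state in the scanned cell, and let it halt on the last cell. Halting configurations are left fixed, and one is reached within $N^n-1$ steps.

Throughout, fix a rational tolerance $\zeta\in(0,1/2]$. Implied constants may depend on $g$ and $\zeta$.

**Theorem 1 (Hardness of chain selection).** *For each $n\ge2$ there is a layered graph of depth $n+2$ and width $O(n)$, with two stable routing states $s^{\rm yes},s^{\rm no}$ whose supports share no hidden vertex. Each word in $\Lambda^n$ determines positive, balanced, rational initial capacities with $Q=1$ such that:*

1. *There are $T\ge2^n$ unstable routing fixed points, at mutual distances at least $2$, and scales $1=Q_0<\dots<Q_{T-1}$ such that $s(Q_i)$ is within $\zeta$ of the $i$-th point. Moreover, $\log Q_i\ge i^2$.*
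2. *As $Q\to\infty$, $s(Q)$ converges to $s^{\rm yes}$ if the word is accepted and to $s^{\rm no}$ otherwise.*

*The graph, both stable states, and the initial capacities are computable in polynomial time. Deciding which of two given stable states is reached is therefore PSPACE-hard.*

Theorem 1 uses specially chosen initial capacities. Slightly unequal learning rates make the construction robust to initialization. For the flow $\dot w_e=\eta_e\,\partial_ef$, define the *normalized weights* $x$ by rescaling the vector $(w_e/\sqrt{\eta_e})_e$ to have norm $\sqrt m$.

**Theorem 2 (Robust hardness with unequal rates).** *There are constants $W$ and $\rho>0$ with the following property. For each $n\ge2$ and rational $\varepsilon\in(0,1)$, there is a layered graph of depth $n+2$ and width at most $W$, with rational rates $\eta_e\in[1-\varepsilon,1]$ and two routes $H^{\rm yes},H^{\rm no}$ sharing no hidden vertex. Each word in $\Lambda^n$ determines a route $P_0$ such that, from every positive initialization with $\|x-\chi_{P_0}\|\le\rho$:*

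1. *The normalized weights pass within $\zeta$ of the indicators of more than $2^n$ distinct routes.*
2. *They converge to $\chi_{H^{\rm yes}}$ if the word is accepted and to $\chi_{H^{\rm no}}$ otherwise.*

*The graph, rates, and routes are computable in time polynomial in $n$ and the bit length of $\varepsilon$.*

The graph in Theorem 2 has $|\mathcal E|=O(n)$ edges, so learning visits $2^{\Omega(|\mathcal E|)}$ routes. This is optimal up to the constant in the exponent, since there are at most $2^{|\mathcal E|}$ routes. With equal rates, $\chi_{P_0}$ would itself be stable.

## 3 FROM ROUTING TO LOCAL SEARCH

Give each edge a fixed *gain* $c_e\in(0,1]$ and put

$$c(P)=\prod_{e\in P}c_e,\qquad \varphi(x)=\sum_Pc(P)\prod_{e\in P}x_e .$$

Normalize gradient ascent of $\varphi$ to the sphere $\|x\|^2=m$. Let $\tau$ be the logarithm of the factor by which the squared norm has grown. Euler's identity gives

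$$\boxed{\frac{dx}{d\tau}=\frac12\Big(\frac{\nabla\varphi}{\varphi}-x\Big)=\frac12\operatorname{grad}_{\mathbb S}\log\varphi .}\tag{1}$$

For unit gains and balanced capacities starting at $Q=1$, this is the routing equation with $x=\sqrt s$ and $\tau=\log Q$. For $c_e=\sqrt{\eta_e}$, it describes training with rates $\eta_e$.

**Switches.** The *switch* of a route $P$ in a hidden layer is the set of routes agreeing with $P$ outside that layer. A vertex off $P$ is an *alternative* if substituting it for the vertex of $P$ in its layer gives a route. We call a graph with gains *sequential* if:

- **(S1)** No two alternatives to a route, in different layers, can be substituted simultaneously.
- **(S2)** Every switch has a unique route of largest gain, its *winner*.
- **(S3)** Every route loses in at most one of its switches.

A route that loses in a switch has that switch's winner as its *successor*. A route with no successor is *terminal*. Gain increases at each step, so every route $P_0$ starts a finite *run* $P_0,\dots,P_T$ ending at a terminal route.

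**Proposition 1 (Routing follows the run).** *Consider a sequential graph of width at most $W$, and put $\theta=\zeta^2/(16W)$. Suppose that $c(P_0)\ge e^{-\theta^2/8}$, that $x(0)$ is a positive point of the sphere, and that $\|x(0)-\chi_{P_0}\|\le\theta/4$. Then the solution of (1) converges to $\chi_{P_T}$. There are times $0=\tau_0<\dots<\tau_T$ with $\|x(\tau_i)-\chi_{P_i}\|\le\zeta$ and $\tau_i\ge i^2$.*

Appendix A gives the proof. Since $\varphi$ starts near one and increases, the trajectory stays near mixtures of routes from a single switch. It cannot stop before the run ends, because two dormant edges would recruit a better vertex. The argument uses the same neighborhood at every stage, so errors do not accumulate over exponentially many steps.

## 4 ROUTES THAT COMPUTE

A route will record a tape, a counter, and the position of a sweeping head. The counter allows every step to increase a sum of edge scores.

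**Sweeps.** A *symbol* $z=(\operatorname{let}z,\operatorname{mem}z,\operatorname{dig}z,\operatorname{car}z)$ consists of a letter, a remembered letter, a digit in $\{0,\dots,N-1\}$, and a carry in $\{0,1\}$. Define ${\vdash}=(\#,\#,0,1)$, ${\dashv}=(\#,\#,0,0)$, and

$$
\begin{aligned}
F(z^-,y)&=(\operatorname{let}y,\ \operatorname{let}z^-,\ d,\ k),\qquad d+Nk=\operatorname{dig}y+\operatorname{car}z^-,\\
G(y^+,z)&=\big(g(\operatorname{mem}z,\operatorname{let}z,\operatorname{mem}y^+),\ \operatorname{let}z,\ \operatorname{dig}z,\ 0\big).
\end{aligned}
$$

A right sweep computes $z_j=F(z_{j-1},y_j)$, starting from $z_0={\vdash}$. It preserves the letters and increments the counter whose base-$N$ digits are stored in the cells. A left sweep computes $y_j=G(y_{j+1},z_j)$, starting from $y_{n+1}={\dashv}$. Following a right sweep, it preserves the counter and applies $g$ once to the word.

**The graph.** The graph $\Gamma_n$ has hidden layers $1,\dots,n+1$. Layer $j$ contains two *final vertices* $h_j^{\rm yes},h_j^{\rm no}$ and the triples $(t;z,z')$, where $z,z'$ are symbols and $t\in\mathbb Z/4$ is a *type*. In layer $1$ we require $t$ odd and $z={\vdash}$. In layer $n+1$ we require $t$ even and $z'={\dashv}$. We call a triple odd or even according to its type.

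Join the source to all of layer $1$, all of layer $n+1$ to the sink, and $h_j^o$ to $h_{j+1}^o$ for each outcome $o$. These edges have gain one. Let $H^o$ be the route through the vertices $h_j^o$.

The remaining edges leave a vertex $(t;z^-,z)$ in layer $j\le n$ and carry integer *scores*. Put $K=2n$ and $A=2KN^n$.

| Edge | Target in layer $j+1$ | Condition | Score |
|---|---|---|---|
| plain | $(t;z,y^+)$ | none | $KN^{j-1}\operatorname{dig}z$ |
| right head | $(t-1;y,y^+)$ | $t$ odd, $z=F(z^-,y)$ | $KN^{j-1}(\operatorname{dig}z+N\operatorname{car}z)+j$ |
| left head | $(t+1;y,y^+)$ | $t$ odd, $y=G(y^+,z)$ | $KN^{j-1}\operatorname{dig}z+2n+1-j$ |
| stop head | $h^o_{j+1}$ | $t$ odd | $A$ |

At $j=n$ we impose two further conditions. A left head requires $\operatorname{car}z=0$. A stop head requires $\operatorname{car}z=1$, with $o=\mathrm{yes}$ exactly when $\operatorname{let}z=\mathrm{acc}$.

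Delete everything that lies on no route. The width is bounded by a constant $W$, and all scores other than those of stop heads lie in $[0,A)$.

**Gains.** Give an edge of score $S$ the gain $\gamma(S)\in(0,1)$. We call $\gamma$ *admissible* if, for some $b_0$ and $\kappa>0$, every score that occurs satisfies

$$|\log\gamma(S)-b_0-\kappa S|<\kappa/4.\tag{2}$$

Given an input word, let $y_j$ have its $j$-th letter, memory $\#$, and zero digit and carry. The initial route $P_0$ has hidden vertices

$$(1;{\vdash},F({\vdash},y_1)),\quad(0;y_1,y_2),\quad\dots,\quad(0;y_{n-1},y_n),\quad(0;y_n,{\dashv}).$$

**Proposition 2 (The run computes).** *With admissible gains, $\Gamma_n$ is sequential. The run from $P_0$ has $T=2nN^n$ steps. It ends at $H^{\rm yes}$ if the word is accepted and at $H^{\rm no}$ otherwise.*

Appendix B checks all switches.

## 5 GAINS FROM WIRING

The gains in (2) must be set with exponential precision, whereas the original model has no gains at all. We obtain them by replacing each vertex with a group of vertices and each edge with an incomplete bipartite graph.

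**Patterns.** Partition $[0,1)$ into finitely many intervals with rational endpoints. A *pattern* of density $p$ is a symmetric function $M:[0,1)^2\to\{0,1\}$, constant on products of these intervals, with every row integral equal to $p$. Its *size* is the number of intervals. For $p<1$, its *odds* are $p/(1-p)$.

**Lifting.** Suppose each edge $e$ of a layered graph has a pattern $M_e$ of density $c_e^2>0$, with $M_e\equiv1$ at the source and sink. For each vertex $v$, take the common refinement of the partitions on its incident edges. Replace $v$ by vertices $(v,I)$, one per interval; the source and sink keep a single interval. For $e=(u,v)$, join $(u,I)$ to $(v,J)$ when $M_e=1$ on $I\times J$. Define the *lift* of a weight vector $x$ by

$$\boxed{(\mathcal Lx)_{(u,I),(v,J)}=\frac{\sqrt{|I|\,|J|}}{c_e}\,x_e .}\tag{3}$$

**Proposition 3 (Realizing gains).**

*(a) The lift is a linear isometry preserving positivity, balance, and source capacity. The output $f$ of the lifted graph, which has no gains, satisfies $f(\mathcal Lx)=\varphi(x)$ and $\nabla f(\mathcal Lx)=\mathcal L\nabla\varphi(x)$.*

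*(b) Given integers $Y\ge2$, $k\ge1$ and a rational $\omega\in[Y,Y+2]$, there is a pattern of size $O(Y+k)$ whose odds lie in $[Y,Y+2]$ and are within $2\cdot4^{-k}$ of $\omega$. It is computable in time polynomial in $Y$, $k$, and the bit length of $\omega$.*

Thus the flow with gains is an exact invariant subsystem of an ordinary network, and groups of size $O(n)$ supply the required precision. Appendix C proves the proposition, and Appendix D assembles both theorems.

## 6 RELATED WORK

**Routing in linear networks.** The closest work is Anonymous (2027). We take from it the model, the gradient description on the sphere, the classification of stable states, and the mechanism of recruitment by two dormant edges. Its results describe individual fixed points and establish convergence. Ours concern the whole trajectory and its dependence on initialization.

**Slow and hard learning dynamics.** Du et al. (2017) construct objectives with exponentially slow saddle escape, and Shamir (2019) proves exponential convergence times for scalar deep linear networks. Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent by programming the sequence of training examples. Here there is one example, and the loss affects only the clock. Anagnostides et al. (2026) drive fictitious play along an exponentially long snake in a potential game, assigning each profile its position on the snake as payoff. Our run plays a similar role, but its potential must factor over the edges of a small graph.

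**Reconfiguration and local search.** Changing a route one vertex at a time is shortest-path reconfiguration. It can require exponentially many moves (Kamiński et al., 2011), and reachability is PSPACE-complete (Bonsma, 2013), even at bounded bandwidth (Wrochna, 2018). Our encoding by overlapping pairs of symbols follows Wrochna. PSPACE-hardness of the outcome of local search is classical (Papadimitriou et al., 1990). Exponentially long ascents are known for path-structured constraints and at small pathwidth (Kaznatcheev et al., 2020; Kaznatcheev and Volgering, 2026). We add the structure needed for a continuous gradient flow to follow such a search. The lift is a weighted form of an equitable partition, and the pattern construction resembles continued-fraction synthesis of resistances.

## 7 CONCLUSION

Balanced, equal-depth, positive scalar networks have simple stable states, yet selecting among them can carry out any polynomial-space computation. A general prediction rule must therefore restrict the graph or the initialization, unless $\mathrm P=\mathrm{PSPACE}$.

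These are worst-case statements about unbounded growth. The constructed runs need enormous capacity, and a finite target can stop them early. We give no robustness radius for Theorem 1, and neither theorem treats standard random initialization. Whether routing is efficiently predictable in that setting remains open.

## A CONFINEMENT AND CONVERGENCE

We prove Proposition 1. Put $\delta=\theta^2/2$, and note that $\theta\le1/(64W)$.

Let $\alpha_v$ be the sum of the products $\prod c_ex_e$ over paths from the source to $v$. Let $\beta_v$ be the corresponding sum from $v$ to the sink. Then $\partial_{uv}\varphi=c_{uv}\alpha_u\beta_v$. Write $\alpha_j,\beta_j$ for these vectors in layer $j$, and $a_j,b_j$ for their unit normalizations, with entries $a_v,b_v$. Let $X_j$ be the matrix of weights from layer $j-1$ to layer $j$, with zeros at missing edges. We identify $x$ with $(X_j)_j$ and put $\Pi=(a_ja_{j-1}^{\mathsf T})_j$.

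**Lemma 1 (Nearly maximal output).** *Every nonnegative $x$ on the sphere has $\varphi(x)\le1$. If $-2\log\varphi(x)\le\delta$, then*

$$\sum_{(u,v)\ \mathrm{missing}}a_u^2a_v^2\le\delta,\qquad \|x-\Pi\|^2\le\delta,\qquad \|a_j-b_j\|^2\le\delta\ \text{ for all }j.\tag{4}$$

*The sum ranges over nonadjacent pairs in consecutive layers.*

*Proof.* The arithmetic–geometric mean inequality gives $\prod_j\|X_j\|_F\le1$. Hence $\varphi=\alpha_j\cdot\beta_j\le\|\alpha_j\|\|\beta_j\|\le1$, and $a_j\cdot b_j\ge\varphi$. The last bound in (4) follows from $2(1-\varphi)\le\delta$.

Put $\sigma_j=\|\alpha_j\|/\|\alpha_{j-1}\|$, so that $\prod_j\sigma_j=\varphi$. Let $D_j$ be the part of the first sum between layers $j-1$ and $j$. Since gains are at most one, Cauchy–Schwarz gives

$$\sigma_j\le a_j^{\mathsf T}X_ja_{j-1}\le\|X_j\|_F\sqrt{1-D_j}.$$

Multiplying yields $\varphi^2\le\exp(-\sum_jD_j)$, which is the first bound. Finally,

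$$\|x-\Pi\|^2=2m-2\sum_ja_j^{\mathsf T}X_ja_{j-1}\le2\sum_j(1-\sigma_j)\le-2\log\varphi.\qquad\square$$

**The initial state.** Write $x(0)=\chi_{P_0}+\xi$. The sphere constraint gives $\sum_{e\in P_0}\xi_e=-\|\xi\|^2/2$. Retain only $P_0$ in $\varphi$ and use $\log(1+\xi_e)\ge\xi_e-\xi_e^2$. This gives

$$-2\log\varphi(x(0))\le\theta^2/4+3\|\xi\|^2<\delta.$$

Since $\varphi$ is nondecreasing, (4) holds at all times. The trajectory stays positive and lies in a compact set on which $\log\varphi$ is analytic. By Łojasiewicz's theorem, a precompact trajectory of an analytic gradient flow converges to one critical point (see Absil et al., 2005). We include this limit as time $\tau=\infty$. Each $a_v$ is then continuous on $[0,\infty]$.

**Heavy routes.** Call $v$ *heavy* if $a_v^2\ge\theta$. Each layer contains a heavy vertex. By (4) and $\delta<\theta^2$, heavy vertices in consecutive layers are adjacent. Thus every choice of one heavy vertex per layer is a route. Let $\mathcal H(\tau)$ be the set of these routes. By (S1), at most one layer has several heavy vertices, so $\mathcal H(\tau)$ lies in one switch.

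For $v\notin P_0$, the row of $\Pi-\chi_{P_0}$ indexed by $v$ has norm $a_v$. At time zero, this gives $a_v\le\sqrt\delta+\theta/4<\sqrt\theta$. Hence $\mathcal H(0)=\{P_0\}$.

Every route in a switch either is its winner or has that winner as successor. All its routes therefore lead to the same terminal route. For each terminal $R$, consider the times at which $\mathcal H(\tau)$ contains a route leading to $R$. These finitely many sets are closed, disjoint, and cover $[0,\infty]$. By connectedness, every heavy route at every time leads to $P_T$.

**A recruitment inequality.** For any two edges $u\to v\to q$, we have $\beta_v\ge c_{vq}x_{vq}\beta_q$ and $\alpha_v\ge c_{uv}x_{uv}\alpha_u$. Equation (1) and $x_{uv}/x_{vq}+x_{vq}/x_{uv}\ge2$ give

$$\frac{d}{d\tau}\log(x_{uv}x_{vq})\ge\frac{c_{uv}c_{vq}\alpha_u\beta_q}{\varphi}-1.$$

The product $x_{uv}x_{vq}$ is positive and bounded above. At $\tau=\infty$ we must therefore have

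$$c_{uv}c_{vq}\alpha_u\beta_q\le\varphi.\tag{5}$$

**The limit.** At the limit, $\varphi x_{uv}=c_{uv}\alpha_u\beta_v$. Multiplying by $x_{uv}$ and summing over one layer of edges gives $\|X_j\|_F=1$. Hence $\|\alpha_j\|,\|\beta_j\|\le1$. For a hidden vertex $v$, substitution into the recursions for $\alpha_v$ and $\beta_v$ gives

$$\varphi\alpha_v=\beta_v\sum_{u\to v}c_{uv}^2\alpha_u^2,\qquad \varphi\beta_v=\alpha_v\sum_{v\to q}c_{vq}^2\beta_q^2 .$$

Thus $\alpha_v$ and $\beta_v$ vanish together. Call $v$ *active* if they are positive. An active hidden vertex satisfies

$$\varphi^2=\Big(\sum_{u\to v}c_{uv}^2\alpha_u^2\Big)\Big(\sum_{v\to q}c_{vq}^2\beta_q^2\Big)\le\Big(\sum_{u\to v}a_u^2\Big)\Big(\sum_{v\to q}b_q^2\Big).\tag{6}$$

Each factor on the right is at least $\varphi^2\ge1-\delta$. A heavy vertex $q$ has $a_q^2>\delta$ and, by (4), $b_q\ge\sqrt\theta-\sqrt\delta>\sqrt\delta$. So $v$ is adjacent to every heavy vertex in both neighboring layers. Fix $P\in\mathcal H(\infty)$. Its vertices are active, and every other active vertex is an alternative to $P$.

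Suppose the only active neighbors of an active hidden vertex $v$ are the two vertices of $P$ in the neighboring layers. The equality in (6) then gives equality in (5). Consequently, the route through $v$ wins the switch of $P$ in that layer.

By (S1), no edge joins two alternatives. The observation therefore applies to every active alternative, which must lie in a layer where $P$ loses. Suppose $P$ loses in layer $j$. By (S3), layers $j\pm1$ contain no active alternatives. The observation then applies to the vertex of $P$ in layer $j$, so $P$ wins there, a contradiction.

Thus $P$ is terminal and has no active alternatives. It follows that $P=P_T$ and, since $\|X_j\|_F=1$, that $x(\infty)=\chi_{P_T}$.

**Every route of the run is visited.** Fix $0<i<T$, and let $\mathcal A$ be the set of routes whose runs contain $P_i$. We claim that a switch containing some $R\in\mathcal A\setminus\{P_i\}$ lies in $\mathcal A$. Its winner is either $R$ or the successor of $R$, so the winner lies in $\mathcal A$. Every other member has that winner as successor, which proves the claim.

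Assume inductively that $\mathcal H(\tau_{i-1})=\{P_{i-1}\}$. In $[\tau_{i-1},\infty]$, consider the times when $\mathcal H$ meets $\mathcal A\setminus\{P_i\}$ and the times when it meets the complement of $\mathcal A$. These sets are closed, and the claim makes them disjoint. They contain $\tau_{i-1}$ and $\infty$, respectively. Some intermediate time $\tau_i$ belongs to neither, so $\mathcal H(\tau_i)=\{P_i\}$.

At this time, every vertex off $P_i$ has $a_v^2<\theta$, and every vertex on $P_i$ has $a_v^2\ge1/2$. By (S1), alternatives occupy at most two layers. Each remaining vertex off $P_i$ is nonadjacent to a vertex of $P_i$ in a neighboring layer. By (4),

$$\sum_{v\notin P_i}a_v^2\le2W\theta+2\delta\le\tfrac94W\theta.$$

Using $1-a_ua_v\le(1-a_u^2)+(1-a_v^2)$, we obtain

$$\|\Pi-\chi_{P_i}\|^2=2\sum_{(u,v)\in P_i}(1-a_ua_v)\le4\sum_{v\notin P_i}a_v^2\le9W\theta.$$

Therefore $\|x(\tau_i)-\chi_{P_i}\|\le\sqrt\delta+3\sqrt{W\theta}\le\zeta$. Convergence supplies $\tau_T$.

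**The clock.** Indicators of distinct routes are at distance at least $2$. As $\zeta\le1/2$, the trajectory has length at least $i$ by time $\tau_i$. Equation (1) gives $d\log\varphi/d\tau=2\|dx/d\tau\|^2$. Cauchy–Schwarz now yields $i^2\le\tau_i\delta/4\le\tau_i$. $\square$

## B THE SWITCHES OF THE COMPUTING GRAPH

We prove Proposition 2. An odd vertex is entered only from the source or by a plain edge. An even vertex is left only toward the sink or by a plain edge. A final vertex leads only to the next final vertex with the same outcome, or to the sink. Thus every route other than $H^{\rm yes},H^{\rm no}$ has exactly one head edge. Its hidden vertices are odd before that edge, and all even or all final after it.

**Trivial switches.** Suppose the head joins layers $k$ and $k+1$. In any other hidden layer, the two neighboring vertices determine the vertex. Indeed, plain edges and end markers fix its type and both symbols, or a preceding final vertex fixes it outright. So only layers $k$ and $k+1$ can contain alternatives. For $H^o$, only layer $1$ can.

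**The remaining switches.** These have the source or an odd vertex on the left, and an even vertex, a final vertex, or the sink on the right. There are five cases. In each we identify the winner and list the other members.

1. *Layer $1$, before $(t;y,y^+)$ with $t$ even.* The winner is $(t+1;{\vdash},F({\vdash},y))$, whose right head has score $K(\operatorname{dig}y+1)+1$. The other members are $(t-1;{\vdash},z)$ with $G(y^+,z)=y$. Their left heads have score $K\operatorname{dig}y+2n$, which is smaller by one.

2. *Layer $2\le j\le n$, between $(t;z^{--},z^-)$ and $(t-1;y,y^+)$.* The winner is $(t;z^-,F(z^-,y))$. The other members are $(t-1;y^-,y)$ with $F(z^{--},y^-)=z^-$. In both cases the two incident edges have total score
$$KN^{j-2}\operatorname{dig}z^-+KN^{j-1}(\operatorname{car}z^-+\operatorname{dig}y)$$
plus $j$ for the winner and $j-1$ for the others.

3. *Layer $2\le j\le n$, between $(t;z^{--},z^-)$ and $(t+1;y,y^+)$.* The winner is $(t+1;G(y,z^-),y)$. The other members are the vertices $(t;z^-,z)$ with a left head to the right neighbor. Since $G$ preserves digits, the digit terms agree. The winner's head lies one layer earlier, so its total score is larger by one.

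4. *Layer $n+1$, after $(t;z^-,z)$.* If $\operatorname{car}z=0$, the winner is $(t+1;G({\dashv},z),{\dashv})$. Otherwise it is the permitted final vertex. The other members are $(t-1;y,{\dashv})$ with $F(z^-,y)=z$. In the first case the winner's score exceeds theirs by one. In the second it is $A$, which exceeds theirs by at least one.

5. *Layer $j\le n$, before $h_{j+1}^o$.* The winner is $h_j^o$, and all other members are odd. For $j\ge2$, the winner has a stop head and an edge of gain one, while the others have a plain edge and a stop head. For $j=1$, the winner has two edges of gain one, while the others have one such edge and a stop head.

In cases 1–4, all members have the same number of incident scored edges, at most two. By (2), a score advantage of at least one gives a strictly larger gain. In case 5, the comparison is strict because all stop heads have the same gain and every scored edge has gain below one. This proves (S2).

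A route with a right head between layers $k$ and $k+1$ wins in layer $k$ and loses in layer $k+1$. A route with a left or stop head wins in layer $k+1$ and loses in layer $k$. The routes $H^o$ are terminal. This proves (S3).

**Alternatives cannot be combined.** Let the head of $P$ leave $(t;z^-,z)$ in layer $k$. Let $v$ be an alternative in the layer where $P$ wins. We show that, in the other switch, $v$ is adjacent only to the vertex of $P$.

- *Right head to $(t-1;y,y^+)$, with $k\ge2$.* Here $v=(t-1;y^-,y)$ is even. Its outgoing edges force type $t-1$ and first symbol $y$. This identifies the vertex of $P$.
- *Right head to $(t-1;y,y^+)$, with $k=1$.* Here $v=(t-2;{\vdash},z')$ with $G(y^+,z')=y$. Members of the other switch have type $t$ or $t-1$. Only a left head can reach one of them from $v$, and it forces $(t-1;y,y^+)$.
- *Left or stop head, with $k<n$.* Here $v=(t;z,z^+)$ is odd. Its incoming edges force type $t$ and second symbol $z$. This identifies the vertex of $P$.
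- *Left or stop head, with $k=n$.* Here $v=(t-1;y',{\dashv})$ with $F(z^-,y')=z$. Members of the other switch are final or have type $t$ or $t+1$. Only a right head can reach $v$ from one of them, and it forces $(t;z^-,z)$.

This proves (S1).

**The run.** Cases 1 and 2 write the symbols of a right sweep. Cases 4 and 3 write those of a left sweep, provided the last carry is zero. Thus $2n$ steps return the route to a right head in layer $1$, having applied $g$ once and advanced the counter.

The last carry first equals one in right sweep number $N^n$, after $N^n-1$ applications of $g$. Case 4 then chooses the outcome from the last letter, and case 5 extends the corresponding final vertices back to layer $1$. The number of steps is

$$2n(N^n-1)+(n-1)+(n+1)=2nN^n.\qquad\square$$

## C PATTERNS AND THE INVARIANT SUBSPACE

**Proof of Proposition 3(a).** For an edge $e=(u,v)$ and a vertex $(v,J)$, the intervals $I$ of its neighbors $(u,I)$ have total length $c_e^2$. By (3), the lifted edges over $e$ carry capacity $|J|x_e^2$ into $(v,J)$. Similarly, they carry $|I|x_e^2$ out of $(u,I)$. This proves the isometry and the preservation of balance and source capacity. Positivity is immediate. Since all densities are positive, every lifted edge lies on a route.

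Induction over layers shows that the forward path sum at $(v,J)$ is

$$\sum_{u\to v}\ \sum_{I:\,(u,I)\to(v,J)}\alpha_u\sqrt{|I|}\cdot\frac{\sqrt{|I||J|}}{c_{uv}}x_{uv}=\sqrt{|J|}\sum_{u\to v}c_{uv}x_{uv}\alpha_u=\sqrt{|J|}\,\alpha_v.$$

Likewise, the backward path sum is $\sqrt{|J|}\,\beta_v$. At the sink this gives $f(\mathcal Lx)=\varphi(x)$. The derivative of $f$ along a lifted edge is $\sqrt{|I||J|}\,\alpha_u\beta_v$, which is the corresponding entry of $\mathcal L\nabla\varphi(x)$. $\square$

**Proof of Proposition 3(b).** The zero pattern has size one and odds zero. Replacing $M$ by $1-M$ inverts positive odds without changing the size.

Given patterns of odds $\omega_1,\omega_2$, place rescaled copies on two diagonal blocks with side lengths $(1+\omega_i)/(2+\omega_1+\omega_2)$. Put ones outside the blocks. Every row then has zeros on a set of length $1/(2+\omega_1+\omega_2)$. This *join* has odds $\omega_1+\omega_2+1$, and sizes add.

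Joining with the zero pattern adds one to the odds. Together with inversion, this realizes every nonnegative rational by Euclid's algorithm. Fix patterns of odds $a-1$ for the eight values $a=7/4,\,2,\,9/4,\dots,7/2$. Each operation $\omega\mapsto a+1/\omega$ can now be performed with $O(1)$ additional intervals.

These maps send $[2,4]$ onto the intervals $[a+1/4,a+1/2]$, whose union is $[2,4]$. Each contracts distances by a factor of at least four. Starting from a target in $[2,4]$, choose $k$ successive preimages in $[2,4]$, and apply the corresponding maps in reverse order to the odds $2$. The result lies in $[2,4]$ and is within $2\cdot4^{-k}$ of the target.

Apply this procedure to $\omega-(Y-2)$, then add one $Y-2$ times. The size is $O(Y+k)$. All intermediate odds have $O(k+\log Y)$ bits, and each interval length is a product of $O(Y+k)$ block lengths. The construction therefore takes polynomial time. $\square$

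## D PROOFS OF THE MAIN THEOREMS

Use $\Gamma_n$, with $m=n+2$ and $\theta=\zeta^2/(16W)$. The route $P_0$ has $n$ scored edges.

**Proof of Theorem 1.** Put $Y=\lceil4n/\theta^2\rceil$ and $\Delta=1/(8A^2)$. For each score $S$ that occurs, Proposition 3(b) supplies a pattern with odds $\omega_S\in[Y,Y+2]$ and

$$|\omega_S-(Y+\Delta S)|\le\Delta/8.$$

Its size is $O(n)$ because $\log A=O(n)$. Use the constant pattern one on edges of gain one.

The resulting gains satisfy $\log\gamma(S)=\psi(\omega_S)$, where $\psi(\omega)=\frac12\log\frac{\omega}{1+\omega}$. For $\omega\ge Y$, both $\psi'(\omega)$ and $|\psi''(\omega)|$ are at most $\psi'(Y)$. With $\kappa=\psi'(Y)\Delta$, Taylor's theorem gives

$$|\log\gamma(S)-\psi(Y)-\kappa S|\le\frac\kappa8+\frac{\kappa\Delta A^2}{2}<\frac\kappa4.$$

So the gains are admissible. Also $\log c(P_0)\ge-n/(2Y)\ge-\theta^2/8$.

Choose one route through each edge, and let $\bar s$ be the average of their indicators. With $\lambda=\theta^2/(32m)$, put

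$$s^0=(1-\lambda)\chi_{P_0}+\lambda\bar s.$$

This is a positive rational unit flow, and

$$\|\sqrt{s^0}-\chi_{P_0}\|^2\le\|s^0-\chi_{P_0}\|_1\le2m\lambda=\theta^2/16.$$

Propositions 1 and 2 therefore apply to $x(0)=\sqrt{s^0}$.

Now lift $\Gamma_n$. Each vertex has at most $2W$ incident patterns, so the lifted width is $O(n)$. The initial capacities $s_e^0|I||J|/c_e^2$ are positive, balanced, rational, and computable in polynomial time. Their source capacity is one. By Proposition 3(a) and uniqueness of solutions, the routing trajectory of the lifted network satisfies

$$\sqrt{s(Q)}=\mathcal Lx(\log Q).$$

Each $\chi_P$ is a fixed point of (1): the derivative $\partial_e\varphi$ equals $c(P)$ on $P$ and zero elsewhere. Hence the entrywise squares of $\mathcal L\chi_{P_i}$ are routing fixed points, at mutual distances at least $2$. For $i<T$, we have $f(\mathcal L\chi_{P_i})=c(P_i)<1$, so these points are unstable by the classification in Section 2.

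The lift of $H^o$ is complete between consecutive layers and has capacities $|I||J|$. It is therefore a stable state $s^o$. Propositions 1 and 2 give both conclusions, with $Q_i=e^{\tau_i}$ and $T=2nN^n$. $\square$

**Proof of Theorem 2.** Put $\varepsilon'=\min(\varepsilon,\theta^2)$ and

$$\kappa=\frac{\varepsilon'}{8(A+1)^2},\qquad\gamma(S)=1-\kappa(A+1-S),\qquad\eta_e=c_e^2.$$

These rates are rational, have polynomial bit length, and lie in $[1-\varepsilon,1]$. The bound

$$|\log\gamma(S)+\kappa(A+1-S)|\le\kappa^2(A+1)^2<\kappa/4$$

shows that the gains are admissible. Since $A\ge2n$,

$$c(P_0)\ge1-n\kappa(A+1)\ge1-\theta^2/16\ge e^{-\theta^2/8}.$$

The substitution $w_e=c_e\tilde x_e$ turns $\dot w_e=\eta_e\partial_ef$ into gradient ascent of $\varphi(\tilde x)$, so the normalized weights obey (1). Propositions 1 and 2 give the theorem on $\Gamma_n$, with $\rho=\theta/4$. $\square$
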